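# Θ(log K log T) Batches Are Necessary and Sufficient to Compete with the Bayes-Optimal Bandit Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many batches a Bayesian agent needs in order to stay within a constant factor of the best fully sequential policy, for every prior with $K$ independent arms. With a simple adaptive batching rule, Thompson sampling pulls suboptimal arms at most $2+\varepsilon$ times as often, in expectation, as any sequential policy. This holds at every horizon $T$, and the expected number of batches is $O(\log K\log T)$. The factor 2 cannot be improved even without batching. The ratio also stays bounded when an adversary chooses the batches, provided that a batch starting at time $t$ has size $O(t/\log t)$. For regret, we show that any index policy can be run in $O(\log K\log T)$ expected batches at the cost of a factor $1+\varepsilon$ and an additive constant. This gives regret at most $4+\varepsilon$ times the Bayes optimum, plus one. For both criteria, we prove that every policy with a constant ratio needs $\Omega(\log K\log T)$ batches on some prior.

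## I. INTRODUCTION

In a multi-armed bandit, an agent learns the values of several actions while trying to play the best one. Clinical trials and large online experiments allow the agent to look at her data only a few times. The batched bandit model of Perchet et al. [1] describes this constraint. Its central question is how many looks are needed to do about as well as an agent who sees every reward at once.

Most answers concern minimax rates or logarithmic gap-dependent bounds. They are available for policies designed around the batches [1]–[4], and recently for batches chosen by an adversary [5]. Kalkanlı and Özgür [6] asked whether Thompson sampling [7] tolerates batching with no change to its sampling rule. They proved that its almost sure asymptotic regret is preserved when batches grow slowly. They obtained the same upper bound with $O(\log T)$ batches under an adaptive rule, iPASE. Finite-time regret bounds appear in [8]–[10]. The rules of [8], [9] end a batch when a count attached to some arm has grown by a fixed factor, and they use $O(K\log T)$ batches in the worst case.

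These results show that batching preserves certain known bounds. On a given problem at a given horizon, however, the best sequential policy may do far better than those bounds. In the Bayesian setting one can compare with that policy directly. Guha and Munagala [11] conjectured that sequential Thompson sampling makes at most twice as many *mistakes*, meaning pulls of a suboptimal arm, as any other policy. Sellke and Valiant [12] proved this for all priors with independent arms. Under delayed feedback, constant-factor approximations are known for the total reward [13], and bi-criteria approximations are known for a batched Pandora's box problem [14]. A constant-factor guarantee on reward still allows linear regret.

In this paper, we determine the number of batches needed to compete with the Bayes-optimal sequential policy. It is $\Theta(\log K\log T)$, both for mistakes at all horizons and for regret at a given horizon. For mistakes, Thompson sampling attains this number together with its optimal sequential ratio, up to $\varepsilon$. For regret, Thompson sampling has an unbounded ratio even without batching, and we parallelize the Gittins index policy instead. The upper bounds assume that the prior is correct and that the arms are independent. They assume nothing about the noise.

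## II. PRELIMINARIES

### A. Batched Multi-Armed Bandit

We use the model of [12]. There are $K\ge2$ arms, and arm $i$ is a random element
$$\omega_i=(\mu_i,Y_{i,1},Y_{i,2},\dots).$$
Here $\mu_i\in\mathbb R$ is its hidden value, and its $n$th pull produces $Y_{i,n}$. The elements $\omega_1,\dots,\omega_K$ are independent with known laws, which are otherwise arbitrary. The usual Bayesian bandit is the case in which the $Y_{i,n}$ are i.i.d. with mean $\mu_i$ given a parameter of arm $i$.

Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $A^*$ be the smallest index attaining the maximum. The agent plays $A_t$ at time $t$. We write $N_i(t)$ for the number of pulls of arm $i$ up to time $t$, and $z_i(t)=1+N_i(t)$.

Feedback arrives at times $0=T_0<T_1<\cdots$. Batch $j\ge0$ is the interval $(T_j,T_{j+1}]$, of size $b_j=T_{j+1}-T_j$. Its size and its actions may depend only on the history $\mathcal H_{T_j}$ and on independent randomness. The size is chosen by an adversary (*adversarial batching*) or by the agent (*adaptive batching*). We write $\mathbb P_j,\mathbb E_j$ for conditioning on $\mathcal H_{T_j}$ and $b_j$. The number of completed batches is $B(T)=\max\{j:T_j\le T\}$.

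The expected number of mistakes and the Bayesian regret are
$$M(T)=\mathbb E\sum_{t=1}^T\mathbf 1\{A_t\ne A^*\},\qquad R(T)=\mathbb E\sum_{t=1}^T\Delta_{A_t}.$$
In the terminology of [6], $M(T)$ is the expected measurement effort spent on suboptimal arms. A superscript $\pi$ refers to another policy $\pi$. We let $M^*(T)$ and $R^*(T)$ be the infima over all fully sequential policies that know $T$ and the prior.

### B. Thompson Sampling

At the start of batch $j$, let
$$p_i=\mathbb P_j(A^*=i),\qquad u_i=p_i(1-p_i),\qquad h_j=\sum_iu_i,\qquad z_i=z_i(T_j).$$
We suppress $j$ when it is clear. Thompson sampling draws the actions of the batch independently from $p$, by playing the best arm of a fresh posterior sample at each step. Each of these actions is a mistake with conditional probability $h_j$.

## III. MAIN RESULTS

### A. A Mistake Bound for Adversarial Batch Structures

Let $f(t)=(1+t)/(1+\log(1+t))$.

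**Theorem 1.** *For every $c>0$ there is a finite $C(c)$, with $C(c)=2+O(\sqrt c)$ as $c\to0$, for which the following holds. If the adversary's batches satisfy*
$$b_j\le1+cf(T_j)\quad\text{for all }j,\tag{1}$$
*then Thompson sampling has $M(T)\le C(c)M^*(T)$ for every $K$, every prior and every $T$.*

The condition in [6] is $\limsup_j\log_{T_j}b_j<1$. A fixed grid that meets it also meets (1) for some $c$, and has polynomially many batches. Condition (1) admits fixed grids with only $O(\log^2T)$ batches. By Theorem 4 below with $K=T$, no grid with $o(\log^2T)$ batches gives a ratio that is bounded uniformly in $K$ and the prior, whatever the policy. In particular, geometric grids do not.

### B. Quantile Batch Size

iPASE takes the batch size to be the reciprocal of the second largest $p_i$, rounded down. We use a weighted quantile of the numbers $z_i/p_i$ instead. Fix $\varepsilon\in(0,1]$ and let
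$$b_j=\max\Big\{b\in\mathbb Z^+:\sum_{i:\,(b-1)p_i>\varepsilon z_i}u_i\le\frac{\varepsilon h_j}4\Big\}.\tag{2}$$
The value $b=1$ always qualifies. If $h_j=0$, the best arm is known and the batch never ends. The rule does not use $T$. It lets the count of an arm grow by a large factor in one batch, as long as such arms carry a small share of the uncertainty $h_j$.

**Theorem 2.** *For every prior and every $T\ge2$, Thompson sampling with rule (2) satisfies*
$$M(T)\le(2+6\varepsilon)M^*(T),\qquad \mathbb E B(T)=O\big(\varepsilon^{-2}\log K\,\log(T/\varepsilon)\big).$$

The implied constants here and in Theorem 3 are absolute. The factor 2 is sharp for sequential Thompson sampling, already with two arms [11].

### C. A Regret Bound

Thompson sampling admits no such guarantee for regret. Suppose the observations are uninformative, $\mu_1=1/2$, and $\mu_2$ is equally likely to be $0$ or $1/2+\delta$. Its regret is then at least $T/8$, while $R^*(T)\le\delta T/2$.

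We therefore start from an *index policy* $\pi$. Such a policy gives arm $i$ an index $g_i(n)$ computed from that arm's first $n$ observations, and possibly from $T$. It always pulls the arm of largest current index, breaking ties by arm number. Examples are the Gittins policy and UCB with a known horizon.

Let $\nu_i$ be the number of times $\pi$ would pull arm $i$ in $T$ steps on the same realization $\omega$. For $1\le z\le T$, define the deterministic allowance
$$a(z)=\frac1{\sqrt z}\Big(\mathbb E\sum_i\Delta_i\sqrt{\nu_i}\,\mathbf 1\{\nu_i\ge z\}+\frac1{\sqrt T}\Big).$$
At the start of batch $j$, our policy *selects* every arm $i$ with
$$\mathbb E_j\big[\Delta_i\mathbf 1\{\nu_i<z_i\}\big]\le\varepsilon\,\mathbb E_j[\Delta_i]+\frac{\varepsilon a(z_i)}K.\tag{3}$$
It pulls each selected arm $\lceil\varepsilon z_i\rceil$ times, stopping at time $T$. The left side of (3) is the expected cost of the next pull of arm $i$ on the event that $\pi$ would never make it. We show in Appendix E that some arm is always selected.

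**Theorem 3.** *Let $\mu_i\in[0,1]$, $K\le T$ and $\varepsilon\in(0,1/8]$. For every prior and every index policy $\pi$, this batched policy satisfies*
$$R(T)\le(1+7\varepsilon)R^\pi(T)+1,\qquad\mathbb EB(T)=O\big(\varepsilon^{-2}\log(K/\varepsilon)\log(T/\varepsilon)\big).$$
*If $\pi$ is the Gittins policy with discount factor $2^{-1/T}$, then $R(T)\le(4+28\varepsilon)R^*(T)+1$.*

The factor 4 comes only from comparing the discounted and finite-horizon problems. We do not claim that it is optimal.

### D. A Matching Lower Bound

**Theorem 4.** *For every $C\ge1$ there are $c_C>0$ and $K_C$ such that the following holds whenever $K_C\le K\le T$. For each of the guarantees*

*(a) $M(t)\le C(M^*(t)+1)$ for all $t\le T$,*

*(b) $R(T)\le C(R^*(T)+1)$,*

*there is a prior on $K$ independent arms, with $\mu_i\in[0,1]$, under which every adaptively batched policy meeting the guarantee has*
$$\mathbb EB(T)\ge c_C\log K\log T.$$
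*The rewards can be taken to be bounded and conditionally i.i.d. with means $\mu_i$.*

Thus the batch counts in Theorems 2 and 3 have the optimal order, and accepting a larger constant ratio does not reduce that order. The bound on the rewards in this construction depends on $T$.

## IV. PROOF OF THEOREM 2

We use three facts, which hold for Thompson sampling under any batch structure. They are proved in Appendices B and C.

**(i)** Under $\mathbb P_j$ the arms are independent. Conditionally also on the actions of batch $j$, the expected value of $u_i$ at the start of the next batch is at most its present value.

**(ii)** Let $m\sim\mathrm{Bin}(b,p)$ and $z\ge1$. If $\varphi$ is concave and nondecreasing with $\varphi(0)=0$, then $\mathbb E\varphi(m/z)\ge\varphi(1)(1-e^{-bp/z})$.

For the third fact, fix any $\varepsilon>0$ and call arm $i$ *fast* in batch $j$ if $(b_j-1)p_i>\varepsilon z_i$. Let $\beta_j$ be the sum of $u_i$ over the fast arms, and let $j(t)$ be the batch containing $t$.

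**(iii) Proposition 5.** *For every $T$,*
$$M(T)\le2(1+\varepsilon)M^*(T)+2\,\mathbb E\sum_{t=1}^T\beta_{j(t)}.$$

Rule (2) gives $\beta_j\le\varepsilon h_j/4$. Since $M(T)=\mathbb E\sum_th_{j(t)}$, Proposition 5 yields
$$M(T)\le\frac{2(1+\varepsilon)}{1-\varepsilon/2}M^*(T)\le(2+6\varepsilon)M^*(T).$$

It remains to count the batches with $T_{j+1}\le T$. Consider one of them, of size $b$, and let $D=\{i:bp_i>\varepsilon z_i\}$. Maximality in (2) gives
$$\sum_{i\in D}u_i>\varepsilon h/4.\tag{4}$$
The batch has *type I* if some $i\in D$ has $p_i>1/2$, and *type II* otherwise.

In a type I batch, that arm is $A^*$ with conditional probability above $1/2$, independently of the actions. By (ii), $\log z_{A^*}$ increases in conditional expectation by at least $\frac12(1-e^{-\varepsilon})\log2\ge\varepsilon/6$. Its total increase is at most $\log(1+T)$. Hence the expected number of type I batches is at most $6\varepsilon^{-1}\log(1+T)$.

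For type II batches, put $\alpha=1/\log_2K\le1$, so that $K^\alpha=2$, and define
$$\Phi_j=\sum_iu_iz_i^{-\alpha}.$$
By (i), this is a supermartingale, and $\Phi_0\le1$. We show that in a type II batch the arms of $D$ carry a fixed share of it. Arms with $u_i=0$ are omitted from the sums.

For $i\notin D$ we have $z_i\ge bu_i/\varepsilon$, so Hölder's inequality gives
$$\sum_{i\notin D}u_iz_i^{-\alpha}\le(\varepsilon/b)^\alpha\sum_iu_i^{1-\alpha}\le2(\varepsilon/b)^\alpha h^{1-\alpha}.$$
For $i\in D$ we have $p_i\le2u_i$, and thus $z_i<2bu_i/\varepsilon$. By (4) and the subadditivity of $x^{1-\alpha}$,
$$\sum_{i\in D}u_iz_i^{-\alpha}\ge\tfrac12(\varepsilon/b)^\alpha\Big(\sum_{i\in D}u_i\Big)^{1-\alpha}\ge\frac\varepsilon8(\varepsilon/b)^\alpha h^{1-\alpha}.$$
So $D$ carries at least a fraction $\varepsilon/17$ of $\Phi_j$.

Now apply (i), and apply (ii) with $\varphi(x)=1-(1+x)^{-\alpha}$. Since $\varphi(1)\ge\alpha/2$ and $1-e^{-\varepsilon}\ge\varepsilon/2$, a type II batch satisfies
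$$\mathbb E_j\Phi_{j+1}\le(1-\gamma)\Phi_j,\qquad\gamma=\alpha\varepsilon^2/68.$$
At the start of such a batch, any $i\in D$ also gives $\Phi_j\ge u_i/z_i\ge\varepsilon/(2T)$.

Let $n_j$ count the type II batches before batch $j$. Then $\Phi_j(1-\gamma)^{-n_j}$ is a nonnegative supermartingale. By the maximal inequality, the probability of more than $k$ type II batches is at most $(2T/\varepsilon)(1-\gamma)^k$. Their expected number is therefore $O(\gamma^{-1}\log(2T/\varepsilon))$, which proves the theorem. ∎

## APPENDIX

### A. OUTLINE

Appendix B collects elementary tools, including facts (i) and (ii). Appendix C proves Proposition 5. Appendices D, E and F prove Theorems 1, 3 and 4.

### B. TECHNICAL TOOLS

*1) Fact (i).* The actions and batch sizes depend on $\omega$ only through past observations. Conditioning on the history therefore conditions each $\omega_i$ on its own observed prefix, and the arms remain independent. The actions of batch $j$ are independent of $\omega$ under $\mathbb P_j$. Given these actions, the next value of $p_i$ has mean $p_i$. Jensen's inequality for $x(1-x)$ finishes the proof.

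*2) Fact (ii).* We have $\varphi(m/z)\ge\varphi(1)\min\{m/z,1\}\ge\varphi(1)\big(1-(1-1/z)^m\big)$. Moreover, $\mathbb E(1-1/z)^m=(1-p/z)^b\le e^{-bp/z}$.

*3) Large changes of a supermartingale.* Let $X_0,\dots,X_n$ be a supermartingale with values in $[\eta,2]$. The expected number of $k$ with $X_{k+1}/X_k\notin(1/2,2)$ is at most $6\log(2/\eta)$. To see this, apply
$$\log x\le x-1-\tfrac16\mathbf 1\{x\notin(1/2,2)\}$$
to each ratio, sum, and take expectations.

*4) The Gittins index theorem* [15], [16]. Consider independent arms with bounded rewards whose states change only when they are pulled. For every discount factor in $(0,1)$, an index policy maximizes the expected discounted reward. We apply this with the observations of arm $i$ as its state and the posterior mean of $\mu_i$ as its reward.

### C. PROOF OF PROPOSITION 5

The deletion coupling below and the swapping argument in Lemma 6 are due to Sellke and Valiant [12], who use them for one step of a backward induction. We run the coupling forward over the whole experiment, which lets us account for stale sampling probabilities.

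Fix a sequential policy $\pi$. By averaging over its random seed, we may assume that it is deterministic. Run it for $T$ steps on the same $\omega$ as the agent, and let $\nu_i$ be its number of pulls of arm $i$. Record its pulls in order as items $(i,n)$, meaning the $n$th pull of arm $i$.

Let $\mathcal L_t$ consist of the first $T-t$ recorded items that the agent has not pulled by time $t$. Step $t$ deletes exactly one item from this list. It is the item just pulled if that item lies in $\mathcal L_{t-1}$, and the last item otherwise. If arm $i$ occurs in $\mathcal L_{t-1}$, then the list contains its next item $(i,N_i(t-1)+1)$. For $T_j<T$, let $\mathcal S_j$ be the set of arms occurring in $\mathcal L_{T_j}$.

**Lemma 6.** *Let $A'\sim p$ be independent of $\omega$ under $\mathbb P_j$. Then*
$$\mathbb P_j(A^*\notin\mathcal S_j)+\mathbb P_j(A^*\in\mathcal S_j,\ A'\in\mathcal S_j,\ A'\ne A^*)\ge h_j/2.$$

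*Proof.* Realize $A'$ as the best arm of an independent posterior copy $\omega'$. Rank the $2K$ arms of the two copies by value. Break ties by arm number, and then by independent continuous labels. Let $G$ be the event that the top one lies in $\omega'$. By symmetry, $\mathbb P_j(G,\,A'\ne A^*)=h_j/2$. Thus $h_j/2$ is at most the second probability in the lemma plus
$$\mathbb P_j(G,\,A^*\notin\mathcal S_j)+\mathbb P_j(G,\,A'\notin\mathcal S_j).\tag{5}$$

We can find $\mathcal S_j$ by running $\pi$ until it has requested $T-T_j$ unobserved items. Hence, given the history, the event $\{\mathcal S_j=S\}$ depends only on $(\omega_i)_{i\in S}$. Exchanging $\omega_i$ and $\omega_i'$, with their labels, for all $i\notin\mathcal S_j$ therefore preserves both $\mathcal S_j$ and the joint law. This exchange maps $\{G,\,A'\notin\mathcal S_j\}$ onto $\{G^c,\,A^*\notin\mathcal S_j\}$. So (5) equals $\mathbb P_j(A^*\notin\mathcal S_j)$. ∎

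Call a step $t\le T$ in batch $j$ *covered* if either $A^*\notin\mathcal S_j$, or $A_t\in\mathcal S_j\setminus\{A^*\}$ and $A_t$ is not fast. The conditional probability that $A_t$ is both fast and different from $A^*$ is $\beta_j$. By Lemma 6,
$$\mathbb E[\#\text{covered steps}]\ge\tfrac12M(T)-\mathbb E\sum_{t=1}^T\beta_{j(t)}.\tag{6}$$

Covered steps are of two kinds. Those of the first kind delete an item of a suboptimal arm, and there are at most $\sum_{i\ne A^*}\nu_i$ of them. In any other covered step, the agent pulls an arm $i\ne A^*$ that is not fast, was in the list at the start of the batch, and has since left it.

For a given arm $i$, the second kind can occur only in the batch during which $i$ leaves the list. Condition on $\omega$ and on everything up to the step at which it leaves. The remaining actions of that batch are still independent draws from $p$. If $i$ is not fast, the expected number of them equal to $i$ is at most
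$$(b_j-1)p_i\le\varepsilon z_i\le\varepsilon\nu_i,$$
where the last inequality holds because $i\in\mathcal S_j$.

The left side of (6) is therefore at most $(1+\varepsilon)M^\pi(T)$. Taking the infimum over $\pi$ proves the proposition. ∎

### D. PROOF OF THEOREM 1

Fix $\varepsilon>0$ and let $m_i$ be the number of pulls of arm $i$ in batch $j$. For a fast arm, (ii) gives $\mathbb E_j\log(1+m_i/z_i)\ge\kappa(\varepsilon)$, where
$$\kappa(\varepsilon)=\begin{cases}(1-e^{-\varepsilon})\log2,&\varepsilon\le1,\\(1-e^{-1})\log(1+\varepsilon),&\varepsilon>1.\end{cases}$$
In the second case we used $z=\varepsilon z_i$ and $\varphi(x)=\log(1+\varepsilon x)$.

For $1\le z\le1+t$, let $\psi(t,z)=f(t)\log\frac{1+t}z\ge0$. Writing $\ell=\log(1+t)$, we have $f'(t)=\ell/(1+\ell)^2\ge0$ and
$$\partial_t\psi\le\frac{\ell^2}{(1+\ell)^2}+\frac1{1+\ell}\le1.$$
Consequently,
$$0\le\psi(T_{j+1},z_i+m_i)\le\psi(T_j,z_i)+b_j-f(T_j)\log(1+m_i/z_i).$$
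By (i), the potential $W_j=\sum_iu_i\psi(T_j,z_i)$ then satisfies
$$\mathbb E_jW_{j+1}\le W_j+b_jh_j-\kappa(\varepsilon)f(T_j)\beta_j.$$
Since $W_0=0$ and $W_j\ge0$, summing gives
$$\kappa(\varepsilon)\,\mathbb E\sum_{j:T_j<T}f(T_j)\beta_j\le\mathbb E\sum_{j:T_j<T}b_jh_j.\tag{7}$$

By (1), these batches end by time $(1+c)T$. The process $h_j$ is a supermartingale, and the $j(t)$ are nondecreasing bounded stopping times. So the mistake probability $\mathbb Eh_{j(t)}$ is nonincreasing in $t$, and the right side of (7) is at most $(1+c)M(T)$.

If $\beta_j>0$, then $b_j\ge2$, and hence $b_j\le2(b_j-1)\le2cf(T_j)$. Proposition 5 and (7) now give
$$M(T)\le2(1+\varepsilon)M^*(T)+\frac{4c(1+c)}{\kappa(\varepsilon)}M(T).$$
For any $c$, a large enough $\varepsilon$ makes the last coefficient at most $1/2$. For small $c$, the choice $\varepsilon=\sqrt c$ gives the ratio $2+O(\sqrt c)$. ∎

### E. PROOF OF THEOREM 3

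#### 1) Basic properties

Consider the start of a batch with $T_j<T$. Call arm $i$ *needed* if $\nu_i\ge z_i$, and let $E_i$ be the event that it is not needed. Put
$$d_i=\mathbb E_j\Delta_i,\quad\theta_i=\mathbb P_j(E_i),\quad w_i=\mathbb E_j[\Delta_i\mathbf 1_{E_i}],$$
$$r=\min_id_i,\qquad\sigma=\min_{y\in[0,1]}\mathbb E_j|\mu^*-y|.$$
Each $d_i$ is a martingale in $j$. The processes $r$ and $\sigma$ are minima of martingales, and hence supermartingales.

Order the arms by decreasing $\bar g_i=\min_{n<z_i}g_i(n)$, breaking ties by arm number. These running minima are the prevailing charges of [16], and the agent knows them. We claim that
$$E_i\subseteq E_k\quad\text{whenever }i\text{ precedes }k.\tag{8}$$
Indeed, if $k$ is needed, then at some step $\pi$ pulls it with index $\bar g_k$. Arm $i$ is ranked below $k$ at that step, so it must already have been pulled at least $z_i$ times.

Since $\sum_iN_i(T_j)<T=\sum_i\nu_i$, some arm is always needed. By (8), the first arm has $\theta_i=0$. It is selected, so no batch is empty.

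The event $E_i$ depends only on the observed prefix of arm $i$ and on the other arms. It is therefore independent of $\mu_i$ under $\mathbb P_j$. Writing $\Delta_i=(\mu^*-y)+(y-\mu_i)$ gives, for every $y$,
$$w_i\le\mathbb E_j[|\mu^*-y|\mathbf 1_{E_i}]+\theta_i\big(\mathbb E_j|\mu^*-y|+d_i\big).\tag{9}$$
In particular,
$$w_i\le2\sigma+\theta_id_i.\tag{10}$$
For $i\ne k$, take $y=\mathbb E_j\mu_k$. Independence and Jensen's inequality give
$$\sigma\le d_i+\mathbb E_j|\mu_i-\mu_k|\le2d_i+d_k.\tag{11}$$

Let $\mathcal Z$ be the set of values at most $T$ reached from 1 by iterating $z\mapsto z^+=z+\lceil\varepsilon z\rceil$. Every $z_i$ lies in $\mathcal Z$, and $\Lambda=|\mathcal Z|=O(\varepsilon^{-1}\log T)$. Each arm is selected at most once at each value in $\mathcal Z$.

#### 2) Regret

By (3), a selected arm satisfies
$$(1-\varepsilon)d_i\le\mathbb E_j[\Delta_i\mathbf 1\{\nu_i\ge z_i\}]+\varepsilon a(z_i)/K.\tag{12}$$
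The batches at whose start arm $i$ is needed contain at most $(1+\varepsilon)\nu_i$ of its pulls in total. Also, $z^+\le2z$ implies, for any $\nu$,
$$\sum_{z\in\mathcal Z,\,z\le\nu}\frac{z^+-z}{\sqrt z}\le(1+\sqrt2)\sum_{z\in\mathcal Z,\,z\le\nu}(\sqrt{z^+}-\sqrt z)\le4\sqrt\nu.$$
Hence $\sum_{z\in\mathcal Z}(z^+-z)a(z)\le4(R^\pi(T)+1)$. Summing (12) over all pulls and taking expectations yields
$$(1-\varepsilon)R(T)\le(1+\varepsilon)R^\pi(T)+4\varepsilon(R^\pi(T)+1).$$
For $\varepsilon\le1/8$, this gives $R(T)\le(1+7\varepsilon)R^\pi(T)+1$.

Now let $\pi$ be the Gittins policy, which minimizes $\mathbb E\sum_{t\ge1}2^{-(t-1)/T}\Delta_{A_t}$. Take any policy $\pi'$ and repeat its first $T$ actions periodically. The resulting discounted regret is at most $2R^{\pi'}(T)$. The discounted regret of $\pi$ is at least $R^\pi(T)/2$. Thus $R^\pi(T)\le4R^*(T)$.

#### 3) Number of batches

We count the batches that start before $T$, letting the last one run to completion. Let $\lambda$ be the smallest $z_i$ among the needed arms, with $\lambda=\infty$ if there are none. This variable is hidden from the agent. It is nondecreasing and increases at most $\Lambda$ times. We assign each batch to the first of four classes that applies.

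*Class 1: $\lambda$ increases with conditional probability at least $\varepsilon/18$.* The expected number of these batches is at most $18\Lambda/\varepsilon$.

*Class 2: some selected arm has $d_i>2Ka(z_i)$.* Write $z=z_i$. By (12), the martingale $\mathbb E_j\sum_k\Delta_k\mathbf 1\{\nu_k\ge z\}$ then exceeds $Ka(z)$. Its mean is at most $a(z)$, so this ever happens with probability at most $1/K$. At most $K$ batches select an arm at the value $z$. Summing over $z$, the expected number of class 2 batches is at most $\Lambda$.

*Class 3: some selected arm has $\sigma>8Ka(z_i)$.* Suppose this occurs for arm $i$ at the value $z$. The batch is not in class 2, so $d_i\le2Ka(z)$. A later occurrence at the same value involves another arm $k$, and at that time (11) gives $d_i\ge\sigma-2d_k>4Ka(z)$. By the maximal inequality for $d_i$, this has conditional probability at most $1/2$. The expected number of class 3 batches is therefore at most $2\Lambda$.

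*Class 4: all other batches.* Some arm is unselected, since otherwise $\lambda$ would surely increase. Let $k$ be the first unselected arm. On $E_k$, every needed arm precedes $k$ and is selected, so $\lambda$ increases. Hence $\theta_k<\varepsilon/18$. Put $\eta=\varepsilon/(2KT)$. Since $a(z_k)\ge1/T$, the failure of (3), together with (10), gives
$$w_k>\varepsilon d_k+2\eta,\qquad\sigma>\eta.\tag{13}$$

We claim that every arm $i$ preceding $k$ satisfies
$$\frac\sigma{8K}\le a(z_i)<\frac{2K\sigma}\varepsilon.\tag{14}$$
The first inequality holds because the batch is not in class 3. Suppose the second fails. The function $a$ is decreasing, so by (10) every arm $l$ with $\theta_l\le\varepsilon$ and $z_l\le z_i$ is selected. By (8), with probability at least $\varepsilon-\theta_i\ge\varepsilon/18$, arm $i$ is needed and no arm with $\theta_l>\varepsilon$ is needed. On this event every needed arm attaining $\lambda$ is selected, and $\lambda$ increases. The batch would then be in class 1, which proves (14).

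Divide the batches into epochs. A new epoch begins as soon as $r+\eta$ or $\sigma+\eta$ has changed by a factor of at least 2 since the current epoch began. By optional stopping and Appendix B.3, the expected number of epochs is at most $1+12\log(2/\eta)$.

Fix an epoch, and let $r_0$ and $\sigma_0$ be the values of $r+\eta$ and $\sigma+\eta$ at its start. By (13), its class 4 batches have $\sigma_0/4<\sigma<2\sigma_0$. By (14), on $E_k$ the variable $\lambda$ lies in
$$I=\Big\{z\in\mathcal Z:\frac{\sigma_0}{32K}\le a(z)\le\frac{4K\sigma_0}\varepsilon\Big\}.$$
Since $\sqrt z\,a(z)$ is nonincreasing, any two elements of $I$ have ratio at most $(128K^2/\varepsilon)^2$. Thus $|I|\le L$ for a deterministic $L=O(\varepsilon^{-1}\log(K/\varepsilon))$.

Define the hidden weight
$$\chi=1+\frac{|\{z\in I:z\ge\lambda\}|}L\in[1,2].$$
It never increases, and in a class 4 batch it falls by at least $1/L$ on $E_k$. From the start of the epoch onward,
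$$\Psi=\min_i\mathbb E_j[\chi\Delta_i],\qquad\Psi'=\min_{y\in[0,1]}\mathbb E_j[\chi|\mu^*-y|]$$
are nonnegative supermartingales, with initial values at most $2r_0$ and $2\sigma_0$. Each class 4 batch of the epoch lowers one of them.

- Suppose $k$ attains the minimum in $\Psi$. Then $\Psi$ falls in conditional expectation by at least $w_k/L$, which is at least $\varepsilon r_0/(2L)$ by (13).

- Otherwise some $i\ne k$ attains it. Then $d_i\le2d_k$, and (11) gives $\sigma\le2d_k+d_i\le4d_k$. Let $y$ attain the minimum in $\Psi'$, so that $\mathbb E_j|\mu^*-y|\le2\sigma\le8d_k$. By (9) and (13),
$$\mathbb E_j[|\mu^*-y|\mathbf 1_{E_k}]\ge w_k-9\theta_kd_k\ge\frac{\varepsilon d_k}2+2\eta\ge\frac{\varepsilon\sigma_0}{16}.$$
So $\Psi'$ falls in conditional expectation by at least $\varepsilon\sigma_0/(16L)$.

Given its starting history, an epoch therefore contains at most $36L/\varepsilon$ class 4 batches in expectation. Adding the four classes and using $K\le T$,
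$$\mathbb EB(T)=O\Big(\frac\Lambda\varepsilon+\frac L\varepsilon\log\frac2\eta\Big)=O\big(\varepsilon^{-2}\log(K/\varepsilon)\log(T/\varepsilon)\big).\qquad∎$$

### F. PROOF OF THEOREM 4

#### 1) The priors

We may take $C$ to be an integer. Set
$$\Gamma=1536C,\quad Q=16\Gamma,\quad L=\lfloor\log_2\min\{K-1,\sqrt T\}\rfloor,\quad J=2^L,$$
$$\rho_s=Q^{-s},\qquad n_s=JLQ^s,\qquad t_s=\Gamma n_s/\rho_s.$$
Let $S$ be the largest integer with $t_S\le T$. For large $K_C$ we have $L=\Omega(\log K)$ and $S=\Omega_C(\log T)$.

One *default* arm has a known value, equal to $1/2$ for (a) and to $0$ for (b). There are $J$ *test* arms, and all other arms have value 0.

Pulling test arm $i$ runs the tests $(i,1),\dots,(i,S)$ in order. A test $(i,s)$ is said to have *level* $s$. It has up to $L$ stages, and stage $k$ takes $Q^s2^{k-1}$ pulls. The last pull of a stage reports pass or fail, and the test ends at its first failure. All other pulls return a blank symbol.

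The tests are independent. With probability $\rho_s/J$, test $(i,s)$ is *good* and passes every stage. Otherwise it passes each stage independently with probability $1/2$. The last pull of stage $L$ also reports whether the test is good.

Fix numbers $v(s,i)\in(3/4,1]$ that decrease strictly in the lexicographic order of $(s,i)$. The value of test arm $i$ is the largest $v(s,i)$ among its good tests, or 0 if it has none.

A sequential policy can run the tests in lexicographic order and commit to the first good one, whose arm is $A^*$. A test of level $s$ has expected length at most $2LQ^s$, so levels $1,\dots,s$ take at most $4n_s$ pulls in expectation. For (a), let this policy switch to the default arm if these levels contain no good test. This gives
$$M^*(t_s)+1\le4n_s+2t_s\rho_s/Q+1\le6n_s.\tag{15}$$
For (b), let it run all levels. Regret accrues only if a good test exists, and only until the first one is found. Hence
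$$R^*(T)+1\le\sum_s\rho_s(4n_s+JQ^s)+1\le6SJL.\tag{16}$$

#### 2) A competitive policy must finish most levels

Let $\mathbb P^0$ be the law conditioned on there being no good test, an event of probability at least $1/2$. Let $\mathbb P^{i,s}$ be $\mathbb P^0$ conditioned on test $(i,s)$ passing all its stages. Under $\mathbb P^s$, we draw a *tagged* test arm $i$ uniformly and then use $\mathbb P^{i,s}$.

On events that do not involve the tag, the density of $\mathbb P^s$ with respect to $\mathbb P^0$ is the number of level $s$ tests that pass all stages. This is a $\mathrm{Bin}(J,1/J)$ variable, with second moment at most 2. For such events $E$, Cauchy–Schwarz gives
$$\mathbb P^s(E)^2\le2\,\mathbb P^0(E).\tag{17}$$

Let $V(t)$ count the pulls of test arms up to time $t$. Let $\tau$ be the time of the last pull of the tagged test, with $\tau=\infty$ if that pull is not made by time $T$. Call level $s$ *finished* if
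$$\mathbb P^s\big(\tau\le T,\ V(\tau)\le\Gamma n_s\big)\ge3/4.$$

With probability at least $\rho_s/(2J)$, test $(i,s)$ is the only good test. On this event, the actions up to time $\tau$ have the same law as under $\mathbb P^{i,s}$. At most $2n_s$ of them are pulls of arm $i$, and every other one is a mistake with gap at least $3/4$ in case (b). Therefore, in cases (a) and (b) respectively,
$$M(t)\ge\frac{\rho_s}2\mathbb E^s(\tau\wedge t-2n_s)_+,\qquad R(T)\ge\frac38\sum_s\rho_s\,\mathbb E^s(\tau\wedge T-2n_s)_+.\tag{18}$$

Under guarantee (a), (15) gives $M(t_s)\le6Cn_s$. Since $t_s-2n_s\ge t_s/2$, (18) yields $\mathbb P^s(\tau>t_s)\le24C/\Gamma\le1/8$. Under $\mathbb P^0$, every pull of a test arm is a mistake, so $\mathbb E^0V(t_s)\le12Cn_s$. Markov's inequality and (17) give
$$\mathbb P^s(V(t_s)>\Gamma n_s)\le\sqrt{24C/\Gamma}=1/8.$$
Hence every level is finished.

Under guarantee (b), an unfinished level has $\tau\wedge T\ge\Gamma n_s$ with $\mathbb P^s$-probability above $1/4$. It contributes at least $\frac3{32}(\Gamma-2)JL\ge\Gamma JL/16$ to (18). By (16), at most $S/16$ levels are unfinished.

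#### 3) A finished level needs $\Omega_C(\log K)$ batches

Fix a finished level $s$, and let $\ell=\lceil\log_2Q\rceil$. Let $\tau_1$ and $\tau_2$ be the first times at which $V$ reaches $n_s/16$ and $\Gamma n_s$, each capped at $T$. Call a stage of the tagged test *early* if it is completed by time $\tau_1$. Call it *blind* if it is completed by time $\tau_2$ and at least $\ell$ earlier stages of that test are completed in the same batch.

Completing stage $k$ by time $\tau_1$ requires the first $k-1$ stages to pass, and does not depend on the outcomes of the later stages. Its $\mathbb P^0$-probability is thus $2^{-(k-1)}$ times its $\mathbb P^{i,s}$-probability. Since the stage takes $Q^s2^{k-1}$ pulls,
$$Q^s\,\mathbb E^{i,s}[\#\text{early}]\le\mathbb E^0N_i(\tau_1).$$
Averaging over $i$ gives $\mathbb E^s[\#\text{early}]\le L/16$.

Next consider a batch that starts with $x$ stages of test $(i,s)$ completed and contains $m$ pulls of arm $i$ up to time $\tau_2$. Each of its blind stages lies wholly inside it and takes at least $Q^s2^{x+\ell}$ pulls. So it has at most $m/(Q^s2^{x+\ell})$ blind stages.

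The preceding history, together with the actions of this batch, has likelihood ratio $d\mathbb P^{i,s}/d\mathbb P^0$ equal to $2^x$ if the test has not failed, and to 0 otherwise. Hence $\mathbb E^{i,s}[m2^{-x}]\le\mathbb E^0m$. Summing over batches and averaging over $i$,
$$\mathbb E^s[\#\text{blind}]\le\frac{\Gamma n_s}{JQ^s2^\ell}\le\frac L{16}.$$

By Markov's inequality, with $\mathbb P^s$-probability at least $3/4$ at most $L/2$ stages are early or blind. Because the level is finished, with probability at least $1/2$ we also have $\tau\le\tau_2$. In that case at least $L/2$ stages that are not blind are completed in $(\tau_1,\tau_2]$, and each batch completes at most $\ell$ of them. So at least $L/(2\ell)-1$ batch end points $T_j<T$ satisfy
$$V(T_j)\in[n_s/16,\ \Gamma n_s).$$

By (17), this last event has $\mathbb P^0$-probability at least $1/8$. The intervals for different levels are disjoint, since $n_{s+1}/16=\Gamma n_s$. We conclude that
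$$\mathbb EB(T)\ge\frac12\cdot\frac{15S}{16}\cdot\frac18\Big(\frac L{2\ell}-1\Big)=\Omega_C(\log K\log T).$$

#### 4) Conditionally i.i.d. rewards

We encode the observations by secret sharing [17]. Identify the finitely many symbols with elements of a field $\mathbb F_q$, where $q>T$. The parameter of arm $i$ consists of $\mu_i$ and polynomials $P_1,\dots,P_T$. Given $\omega_i$, these are independent, and $P_n$ is uniform among the polynomials of degree less than $n$ with $P_n(0)=Y_{i,n}$.

Each pull draws a uniform $x\in\mathbb F_q\setminus\{0\}$, a uniform sign $\xi$, and $\zeta\sim\mathrm{Bern}(\delta)$. It returns
$$\xi\cdot\mathrm{code}\big(x,P_1(x),\dots,P_T(x)\big)+\mu_i\zeta/\delta,$$
where "code" is an injection into the positive integers. Given the parameter, these rewards are i.i.d. and bounded, with mean $\mu_i$.

Except with probability $\delta T+T^2/(q-1)$, the first $T$ pulls all have $\zeta=0$ and distinct points $x$. The values at $n$ distinct points determine $P_1,\dots,P_n$. The values of the remaining polynomials at these points are uniform and independent of everything else. Thus the first $n$ rewards of an arm reveal $Y_{i,1},\dots,Y_{i,n}$, and they can be simulated one at a time from these symbols.

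Policies therefore transfer between the two models in both directions, with the same batches outside the exceptional event. For small $\delta$ and large $q$, the expected mistakes, regret and number of batches up to time $T$ change by at most $1/4$. A guarantee with constant $C$ in the i.i.d. model then gives one with constant $2C$ in the original model. Applying the preceding argument with $2C$ completes the proof. ∎
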